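# A Short Proof of Continuity for Local Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Han, Ye, and Phillips, which bounds how fast the prediction of local kernel ridge regression can change with the query point. We give a self-contained proof in a few lines. Once the two queries are ordered by their total weight, a single one-sided inequality controls all of the interpolation proportions. The same proof removes the restriction that the queries be close, and reduces the term due to interpolation by a factor of $k$, the number of neighbors. An example shows that the resulting constant is optimal.

## 1 Introduction

A regression model assembled from local pieces risks jumping wherever one piece takes over from another. Han et al. (2022) avoid this in *local kernel ridge regression* (local KRR) by averaging the $k$ local models nearest to the query, with weights that fall to zero at the $k$th. Their central guarantee (their Theorem 4.3) is a Lipschitz-type bound for this average.

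The difficulty is normalization. Each model receives a proportion that is a ratio, and both its numerator and its denominator move with the query. The original proof puts the old and new ratios over a common denominator and bounds the difference from above and from below in two separate calculations. These use an inequality involving the rank of the model, and a limit on the step size to keep the new denominator away from zero. Two further calculations transfer the result to the prediction.

We observe that the change in the denominator never has to be estimated. If we move from the query with the larger total weight to the one with the smaller, renormalizing can only raise a proportion. So it is immediate to bound how much a proportion *drops*. Because proportions sum to one, the total rise equals the total drop, and no second estimate is needed.

## 2 Background and Related Work

**Distance-weighted nearest neighbors.** The weights in local KRR are those used by Dudani (1976) for classification; Lenz et al. (2023) survey such rules. Buehler et al. (2001) blend images with similar weights. In follow-up work to local KRR, Han et al. (2023) obtain a differentiable model by switching to Wendland weights on fixed balls, which gives a different estimator. The only proof of the continuity theorem for local KRR that we know is the original one.

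**Stability of normalization.** Our ingredients are elementary and have precedents. The distance to the $k$th nearest neighbor is well known to be 1-Lipschitz (e.g., Cheng & Wu, 2020). It is also standard that the $\ell_1$ distance between two probability vectors is twice the sum of their positive differences. Dividing by the larger of two normalizers appears in the inequality of Massera & Schäffer (1958),

$$\left\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\right\|\le \frac{2\|x-y\|}{\max\{\|x\|,\|y\|\}},$$

for nonzero vectors in a normed space. Applied directly in $\ell_1$, it gives our Lemma 4.1 with twice the constant.

The closest general argument is Licht's (2023) analysis of the partition of unity associated with an open cover. He too divides by the larger normalizer and counts only the weights that decrease, and his intermediate estimates could be adapted to give our lemma. He reaches them by cross-multiplying and treating a set of indices and its complement separately. We replace that algebra with one monotonicity step. Our proof does not invoke any of these results.

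## 3 Local Kernel Ridge Regression

### 3.1 Evaluating Local KRR

Training produces a finite set of model points $M\subset\mathbb{R}^d$ and a local model $\mu_m:\mathbb{R}^d\to\mathbb{R}$ for each $m\in M$. How these are learned plays no role in the theorem. Fix $2\le k\le |M|$.

For a query $q$, let $r_1\le\dots\le r_k$ be the distances to its $k$ nearest model points. Local KRR averages the corresponding models with weights $w_j=(r_k-r_j)/(r_k-r_1)$. The common factor $r_k-r_1$ cancels in the average. It is convenient to index by model point instead of by rank, so for every $m\in M$ we set

$$a_m=\max\{0,\ r_k-\|q-m\|\},\qquad R_k=\sum_{m\in M}a_m=\sum_{i=1}^k(r_k-r_i),\qquad p_m=\frac{a_m}{R_k}.$$

The prediction is then

$$\mu(q)=\sum_{m\in M}p_m\,\mu_m(q).$$

It is defined exactly when $R_k>0$, and it does not depend on how ties are broken. Only points strictly closer than $r_k$ have $a_m>0$, so *at most $k-1$ weights are positive*.

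Primes denote the same quantities at a second query $q'$, and $\delta=\|q-q'\|$.

### 3.2 The Continuity Guarantee

Han et al. (2022) state their bound using an average gap $\bar R_k$. Their appendix, which contains the proof, defines

$$\bar R_k=\frac1k\sum_{i=1}^k(r_k-r_i)=\frac{R_k}{k},$$

while their main text writes $\frac1k\sum_{i=1}^k(r_i-r_1)$. Our proof covers both readings, since under either one

$$\bar R_k\le r_k-r_1\le R_k. \tag{1}$$

When comparing constants we use the appendix's definition.

For $\gamma\ge0$, they call $M$ *$(\gamma,k)$-distributed* if $\bar R_k/r_k>\gamma$ at every query. Their Theorem 4.3 assumes this property, that $\delta\le\bar R_k/4$, and that every local model satisfies $|\mu_m(q)|<T$ and $|\mu_m(q')-\mu_m(q)|\le L\delta$. Its conclusion is

$$|\mu(q')-\mu(q)|\le\frac{4\delta(k-1)T}{\bar R_k}+L\delta. \tag{2}$$

## 4 Properties of Local KRR

### 4.1 Continuity of Local KRR

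**Stability of the proportions.** We first bound the total change in the proportions.

**Lemma 4.1.** *For any two queries $q,q'$ at which $\mu$ is defined,*

$$\sum_{m\in M}|p_m-p'_m|\le\frac{4\delta(k-1)}{\max\{R_k,R'_k\}}.$$

*Proof.* The claim is symmetric in $q$ and $q'$, so assume $R_k\ge R'_k$.

The $k$ model points nearest to $q'$ lie within $r'_k+\delta$ of $q$, so $r_k\le r'_k+\delta$. Also $\|q-m\|\ge\|q'-m\|-\delta$. Hence $a_m\le a'_m+2\delta$ for every $m$, and

$$p_m-p'_m=\frac{a_m}{R_k}-\frac{a'_m}{R'_k}\le\frac{a_m-a'_m}{R_k}\le\frac{2\delta}{R_k}.$$

This difference can be positive only if $a_m>0$, which holds for at most $k-1$ points $m$. The differences sum to zero, so the sum of their absolute values is twice the sum of the positive ones. That is at most $2(k-1)\cdot 2\delta/R_k$. □

**Stability of the prediction.** The theorem now follows from the triangle inequality.

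**Theorem 4.2.** *Let $\mu$ be defined at $q$ and $q'$. If $|\mu_m(q)|\le T$ and $|\mu_m(q')-\mu_m(q)|\le L\delta$ for all $m\in M$, then*

$$|\mu(q')-\mu(q)|\le\frac{4\delta(k-1)T}{\max\{R_k,R'_k\}}+L\delta. \tag{3}$$

*In particular, (2) holds under the hypotheses of Han et al. (2022).*

*Proof.* Write

$$\mu(q')-\mu(q)=\sum_{m\in M}(p'_m-p_m)\,\mu_m(q)+\sum_{m\in M}p'_m\big(\mu_m(q')-\mu_m(q)\big).$$

In absolute value, the first sum is at most $T\sum_m|p_m-p'_m|$ and the second is at most $L\delta$. Lemma 4.1 gives (3).

If $M$ is $(\gamma,k)$-distributed, then (1) gives $R_k\ge\bar R_k>0$ at every query. So $\mu$ is defined everywhere, and (3) implies (2). □

### 4.2 Tightness of the Bound

The constant $4(k-1)$ in (3) cannot be lowered for any $k\ge2$. Take $d=1$, $0<\varepsilon<1/k$, and

$$M=\{\pm(1+i\varepsilon) : 0\le i\le k-2\}.$$

Let $\mu_m$ be the constant $T>0$ for positive $m$ and the constant $-T$ for negative $m$, so that $L=0$.

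At $q=-1$ we have $r_k=2$, and only the negative points have positive weight. At $q'=k\varepsilon$ we have $r'_k=1+k\varepsilon$, and only the positive points do. Thus $|\mu(q')-\mu(q)|=2T$. As $\varepsilon\to0$,

$$\delta=1+k\varepsilon\to1,\qquad R_k=\sum_{i=0}^{k-2}(2-i\varepsilon)\to2(k-1),\qquad R'_k=\sum_{i=0}^{k-2}(2k-i)\varepsilon\to0.$$

So the right side of (3) also tends to $2T$.

This example concerns Theorem 4.2 as stated, with arbitrary steps and arbitrary local models. We do not claim optimality when the step is restricted to $\delta\le\bar R_k/4$.

## 5 Discussion

**Main simplifications.** The one displayed line in the proof of Lemma 4.1 replaces both quotient calculations of the original proof. We need no common denominator, no inequality involving ranks, and no lower bound on the perturbed total weight. The last point is why the condition $\delta\le\bar R_k/4$ disappears.

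**Changing neighbors.** The original proof of (2) sums over a single list of $k-1$ models, although different models may be active at $q$ and at $q'$. Here every sum runs over all of $M$. A model that enters or leaves the neighborhood simply has weight zero at one of the two queries, and needs no separate case.

**Dependence on $k$ and dimension.** Since $R_k=k\bar R_k$, the first term of (3) is at most $1/k$ times that of (2). In particular,

$$|\mu(q')-\mu(q)|\le\Big(\frac{4T}{\bar R_k}+L\Big)\delta.$$

Local KRR takes $k\ge d+2$, so this removes an explicit factor that grows with the dimension. Moreover, each $|p_m-p'_m|$ is at most half the sum in Lemma 4.1, and hence at most $2\delta/\bar R_k$. This recovers the bound on a single proportion in Han et al. (2022, Lemma 4.1), with half the constant.
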